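# Gramian bounds on the input energy of discrete-time bilinear networks: a validity criterion and a convergent hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the minimum input energy needed to steer a discrete-time bilinear network away from the origin. We assume mean-square stability and a positive definite reachability Gramian $W$. Zhao and Cortés proved that reaching $x$ costs at least $x^TW^{-1}x$ if the input amplitude is below an explicit threshold, and left open whether the threshold is always positive. We show that it is positive exactly when the bilinear coefficient matrix has full row rank. We then prove their inequality under a weaker condition on windows of the input, and give a necessary and sufficient algebraic condition for it to hold up to some positive amplitude. Finally, we remove the amplitude constraint by introducing Gramians of every order $d$, computed by a finite Lyapunov-type recursion. They give lower bounds on the energy for all inputs and horizons. As $d\to\infty$, these bounds converge to the lower semicontinuous envelope of the minimum energy, and to the minimum energy itself if the linear part is controllable. For a fixed system and energy budget, they determine the reachable set up to distance $O(\ln^2 d/d)$.

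## I. Introduction

In many networks, an actuator changes the strength of interconnections as well as the states of nodes. Bilinear systems are the simplest models of this effect and are used, for instance, to describe connectivity in the brain [2]. For linear networks, the reachability Gramian gives the exact energy needed to reach a state, which makes it the standard tool for comparing actuator placements [3]. This paper asks how much of that connection survives in the bilinear case.

*Literature review.* The Gramian $W$ of a discrete-time bilinear system is studied in [4]. The closest work to ours is that of Zhao and Cortés [1, Theorem 2], who prove the bound $x^TW^{-1}x$ for inputs of amplitude at most a number we call $\delta_{ZC}$. They show by example that some restriction on the input is needed. In [1, Remark 2] they report that $\delta_{ZC}$ was positive in all their random trials, and leave the general case open.

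In continuous time, local bounds are discussed in [5], [6]. Redmann obtains global bounds, either for bounded inputs using a modified Gramian [7], or for inputs of any energy $E$ at the price of a factor $e^E$ [8]. Related bounds for switched systems appear in [9]. All these global estimates enclose the states reachable with a given energy in a convex set, so they cannot be exact in general.

Convergent approximations of optimal costs and reachable sets are available through semidefinite programming under compactness assumptions [10], [11]. In a different direction, [12] relates nonlinear reachability to the covariance of a noise-driven system. Lasserre and Pauwels [13] recover the support of a measure from its inverse moment matrix when the support is regular and the density is bounded below. This idea is applied to reachable sets, with probabilistic guarantees, in [14].

*Statement of contributions.* Our results hold under the standing assumptions of [1], recalled in Section III.

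Our first contribution concerns the bound $x^TW^{-1}x$. We show that $\delta_{ZC}>0$ if and only if the bilinear coefficient matrix has full row rank. In particular, [1, Theorem 2] covers no nonzero input if some node has no modulated incoming edge or self-loop. We prove the bound under a condition on input windows that contains the hypothesis of [1]. We then characterize the systems for which the bound holds up to some positive amplitude. This can fail even when the linear part is controllable.

Our second contribution is a hierarchy of Gramian bounds that needs no constraint on the input or the horizon. It converges to the lower semicontinuous envelope of the minimum energy, which is the minimum energy itself when the linear part is controllable. The use of moment matrices to recover a set comes from [13]. What we add is a matrix that is computed exactly from the system data and is valid for all horizons at once. Its threshold and error estimate are explicit and require no regularity of the reachable set.

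*Organization.* Section II states the problem and Section III collects properties of the Gramian. Section IV treats small inputs and Section V treats arbitrary inputs. Section VI concludes.

*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the infinity norm, $\|\cdot\|$ for the spectral norm and $\rho(\cdot)$ for the spectral radius. For a multi-index, $|\alpha|$ is the sum of its entries. Inequalities between symmetric matrices refer to the semidefinite order. The canonical vectors are $e_i$, and $\mathbb E$ denotes expectation.

## II. Problem Formulation

Consider the system
$$x(k+1)=A(u(k))\,x(k)+Bu(k),\tag{1}$$
with $x(k)\in\mathbb R^n$ and $u(k)\in\mathbb R^m$, where
$$A(u)=A+F(u),\qquad F(u)=\sum_{j=1}^m u_jF_j .$$
We write $F=[F_1\ \cdots\ F_m]$. The energy of an input of length $K$ is $\mathcal E(u)=\sum_{k<K}|u(k)|^2$. Unless stated otherwise, $x(0)=0$. Inserting zeros at the start of an input then changes neither its energy nor its final state, and we do so freely.

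The minimum energy $J(x)\in[0,\infty]$ is the infimum of $\mathcal E(u)$ over all horizons $K$ and all inputs with $x(K)=x$. Its lower semicontinuous envelope is
$$J_*(x)=\lim_{\epsilon\downarrow0}\ \inf_{|y-x|\le\epsilon}J(y).$$
No continuous lower bound on $J$ can exceed $J_*$. Our goal is to bound $J$ from below, as tightly as possible, in terms of $(A,F,B)$.

## III. Reachability Gramian

As in [1], we assume throughout that $A$ is Schur stable, that
$$\rho\Big(A\otimes A+\sum_jF_j\otimes F_j\Big)<1,\tag{2}$$
and that the unique solution $W$ of
$$W=\mathcal L(W)+BB^T,\qquad \mathcal L(X)=AXA^T+\sum_jF_jXF_j^T,\tag{3}$$
is positive definite. Define
$$Q=\sum_jF_jWF_j^T,\qquad Q_L=\sum_{k<L}A^kQ(A^T)^k,\qquad \sigma_L=\lambda_{\min}(W^{-1}Q_L).$$
Thus $\sigma_L>0$ if and only if $[F\ AF\ \cdots\ A^{L-1}F]$ has rank $n$.

The change of state $x\mapsto W^{-1/2}x$ preserves energies and turns $W$ into $I$. In these *normalized coordinates*,
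$$AA^T+BB^T+Q=I.\tag{4}$$

For an input $u$ of length $L$, let $\Phi_k=A(u(L-1))\cdots A(u(k))$ for $0\le k<L$, let $\Phi_L=I$, and set
$$T(u)=[\Phi_0\ \ \Phi_1B\ \cdots\ \Phi_LB].$$
For any initial state, $x(L)$ is $T(u)$ applied to the stacked vector $(x(0),u(0),\dots,u(L-1))$.

**Lemma 1** *(Bounds on transition matrices).* In normalized coordinates, let $\Pi=\prod_{k<L}(1+|u(k)|^2)$.

(i) If $|c|=1$ and $s=(c^TQ_Lc)^{1/2}$, then $s\le1$ and
$$|T(u)^Tc|\le\sqrt{1-s^2}+s\sqrt{\Pi-1}\le\sqrt\Pi .$$

(ii) $\|\Phi_0\|^2\le\Pi\,\|\mathcal L^L(I)\|$.

(iii) Every state reached with energy at most $E$ satisfies $|x|^2\le Ee^E$.

*Proof.* Put $u_0(k)=1$ and, for $\omega\in\{0,\dots,m\}^L$, let $u^\omega=\prod_ku_{\omega_k}(k)$. Then $\sum_\omega(u^\omega)^2=\Pi$. Expanding the products gives $T(u)=\sum_\omega u^\omega T_\omega$ with constant matrices $T_\omega$. Iterating (3) and (4), we obtain
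$$\sum_\omega T_\omega T_\omega^T=\mathcal L^L(I)+\sum_{k<L}\mathcal L^k(BB^T)=I,\qquad T(0)T(0)^T=I-Q_L.$$
The term $\omega=0$ of $T(u)^Tc$ therefore has norm $\sqrt{1-s^2}$, and $\sum_{\omega\ne0}|T_\omega^Tc|^2=s^2$. The Cauchy–Schwarz inequality gives (i). The same expansion applied to $\Phi_0$ alone gives (ii). Finally, (iii) follows from (i) with $L=K$, since $\Pi\le e^E$. ∎

Part (iii) is the discrete-time counterpart of the estimate in [8]. We use it only as an a priori bound.

## IV. Minimum Input Energy for Small Inputs

This section studies the inequality
$$\mathcal E(u)\ \ge\ x(K)^TW^{-1}x(K).\tag{5}$$
Let $\delta^\star\in[0,\infty]$ be the supremum of all $\delta$ such that (5) holds for every $K$ and every input with $\max_k\|u(k)\|_\infty\le\delta$.

For $F\ne0$, the threshold of [1] is defined through
$$\Psi=W^{-1}-W^{-1}B(B^TW^{-1}B-I)^{-1}B^TW^{-1},\qquad\mathcal G=A^T\Psi A-W^{-1}.$$
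Namely, $\delta_{ZC}$ is the larger root of
$$\delta^2\sum_{i,j}\|F_j^T\Psi F_i\|+\delta\sum_j\|A^T\Psi F_j+F_j^T\Psi A\|+\lambda_{\max}(\mathcal G)=0.\tag{6}$$
We set $\delta_{ZC}=0$ if $\Psi$ is undefined. In this notation, [1, Theorem 2] states that $\delta^\star\ge\delta_{ZC}$. The next result answers the question in [1, Remark 2].

**Proposition 1** *(Positivity of the threshold).* Let $F\neq0$. Then $\delta_{ZC}>0$ if and only if $\operatorname{rank}F=n$. Moreover, $\|u\|_\infty\le\delta_{ZC}$ implies $A(u)WA(u)^T+BB^T\le W$.

*Proof.* Let $S=W-BB^T=AWA^T+Q\ge0$. By the matrix inversion lemma, $\Psi$ is defined if and only if $S>0$, and then $\Psi=S^{-1}$. Note that $Q>0$ if and only if $\operatorname{rank}F=n$. If $S$ is singular, so is $Q$, and $\delta_{ZC}=0$. Both claims are then immediate.

Let $S>0$. The two Schur complements of
$$\begin{bmatrix}W^{-1}&A(u)^T\\A(u)&S\end{bmatrix}$$
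are $W^{-1}-A(u)^T\Psi A(u)$ and $S-A(u)WA(u)^T$. At $u=0$ they equal $-\mathcal G$ and $Q$. Hence $\mathcal G\le0$, with $\mathcal G<0$ if and only if $Q>0$. By (6), this proves the first claim. If $\|u\|_\infty\le\delta_{ZC}$, the triangle inequality and (6) show that the first complement is positive semidefinite. Hence so is the second. ∎

When $F$ has low rank, the surplus $Q$ needs several steps to spread through the network. This suggests examining windows of the input. For an input $u$ of length $L$, define
$$\Gamma_0=W,\qquad\Gamma_{k+1}=A(u(k))\Gamma_kA(u(k))^T+BB^T,$$
and call $u$ *admissible* if $\Gamma_L\le W$. For $L=1$, this is a generalized Gramian inequality of the kind used in [9]. Let $\delta_L$ be the supremum of all $\delta\ge0$ for which the $2^{mL}$ inputs with entries $\pm\delta$ are admissible.

**Theorem 1** *(Gramian bound under a window condition).* Let $L\ge1$. Inequality (5) holds for every concatenation of admissible inputs of length $L$. Furthermore:

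(i) Every input of length $L$ with energy at most $\sigma_L/4$ is admissible. For each $L$, (5) can fail if $1/4$ is replaced by a larger constant.

(ii) We have $\delta_1\le\delta_L\le\delta^\star$ and $\delta_L\ge\frac12\sqrt{\sigma_L/(mL)}$. If $F\ne0$, then $\delta_{ZC}\le\delta_1$.

*Proof.* In normalized coordinates, $\Gamma_L=T(u)T(u)^T$, so admissibility means $\|T(u)\|\le1$. Over an admissible window, $|x|^2$ therefore grows by at most the energy of that window. Summing over the windows gives (5).

For (i), take $c$ and $s$ as in Lemma 1, so that $s^2\ge\sigma_L$. Since
$$\tfrac12\big(1+\sqrt{1-s^2}\big)\le1-s^2/4\le e^{-s^2/4},$$
we have $\Pi\le e^{\sigma_L/4}\le2/(1+\sqrt{1-s^2})$. Equivalently,
$$\sqrt{\Pi-1}\le\frac{s}{1+\sqrt{1-s^2}}.$$
Lemma 1(i) now gives $|T(u)^Tc|\le1$.

To see that the constant is optimal, take $n=m=1$ and
$$A=a\in(0,1),\qquad B=1-a,\qquad F=f=\sqrt{2a(1-a)}.$$
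Then $W=1$ and $\sigma_L=f^2\sum_{k<L}a^{2k}$. For $\epsilon>0$, the constant input $u=(1+\epsilon)(1-a)/f$ has $a+fu>1$. The state grows exponentially while the energy grows linearly, so (5) fails for large $K$. On the other hand,
$$\frac{Lu^2}{\sigma_L}=\frac{(1+\epsilon)^2L}{4a^2\sum_{k<L}a^{2k}}\ \longrightarrow\ \frac{(1+\epsilon)^2}4\qquad\text{as }a\uparrow1 .$$

For (ii), $T(u)$ is affine in each scalar $u_j(k)$, so $\|T(u)\|$ attains its maximum over a cube at a vertex. This gives $\delta_L\le\delta^\star$. The recursion for $\Gamma_k$ preserves the semidefinite order, which gives $\delta_1\le\delta_L$. The remaining inequalities follow from (i) and Proposition 1. ∎

**Example 1** *(Line network with one modulated self-loop).* Let $n\ge2$, and let $A$ be Schur stable and tridiagonal, with nonzero entries next to the diagonal. Take $m=1$, $B=e_1$ and $F_1=fe_ne_n^T$, where $f\ne0$ is small enough for (2). Proposition 1 gives $\delta_{ZC}=0$. Since $(A,e_n)$ is controllable, $\sigma_n>0$, and Theorem 1 proves (5) up to the amplitude $\frac12\sqrt{\sigma_n/n}$. •

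If $(A,F)$ is not controllable, then $\sigma_L=0$ for every $L$. To cover this case, consider the subspace
$$\mathcal N=\{y:\ y^TA^kF_j=0\text{ for all }k\ge0\text{ and all }j\}=\operatorname{Ker}Q_n .$$
For $y\in\mathcal N$, the output $y^Tx$ is unaffected by the bilinear terms.

**Theorem 2** *(Criterion for the validity of the Gramian bound).*

(i) We have $\delta^\star>0$ if and only if
$$F(B^Ty)\,WA^Ty=0\qquad\text{for all }y\in\mathcal N.\tag{7}$$

(ii) We have $\delta^\star=\infty$ if and only if $F=0$.

*Proof.* Condition (7) is preserved by normalization, with $y$ replaced by $W^{1/2}y$. We may thus assume $W=I$. Let $P$ be the orthogonal projector onto $\mathcal N$, and let $P^\perp=I-P$. The subspace $\mathcal N$ is invariant under $A^T$, so $PA=PAP$. Also $PF_j=0$. Hence $p(k)=Px(k)$ satisfies
$$p(k+1)=P\big(Ap(k)+Bu(k)\big),\qquad p(K)=P\sum_{k<K}A^{K-1-k}Bu(k).\tag{8}$$
By (4), we have $\|A\|\le1$, $\|B\|\le1$ and
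$$(AA^T+BB^T)y=y\qquad\text{for }y\in\mathcal N.\tag{9}$$

*Necessity of (7).* Let $y\in\mathcal N$ with $|y|<\delta^\star$. Let $x_K(y)$ be the final state produced by the input
$$u(k)=B^T(A^T)^{K-1-k}y,\qquad0\le k<K.$$
Its amplitude is at most $|y|$, so (5) applies. Put $G_K=\sum_{k<K}A^kBB^T(A^T)^k$. By (4),
$$G_Ky=y-Q_Ky-A^K(A^T)^Ky=y-A^K(A^T)^Ky\ \to\ y.$$
Therefore $Px_K(y)=PG_Ky\to y$ and $\mathcal E(u)=y^TG_Ky\to|y|^2$. From (5),
$$|P^\perp x_K(y)|^2\le\mathcal E(u)-|Px_K(y)|^2\to0,$$
so $x_K(y)\to y$. The same holds for $A^Ty$, which lies in $\mathcal N$ and has norm at most $|y|$. Separating the last step of the input gives
$$x_{K+1}(y)=\big(A+F(B^Ty)\big)\,x_K(A^Ty)+BB^Ty.$$
Letting $K\to\infty$ and using (9), we obtain $F(B^Ty)A^Ty=0$. By homogeneity, this holds on all of $\mathcal N$.

*Sufficiency of (7).* Let $q(k)=P^\perp x(k)$. We omit the time index and mark the next step by a superscript $+$. Define
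$$w_1=p-A^Tp^+\in\mathcal N,\qquad w_2=u-B^Tp^+,\qquad w=(w_1,w_2).$$
By (8) and (9), $|w|^2=|p|^2+|u|^2-|p^+|^2$. Summing over time,
$$\sum_{k<K}|w(k)|^2=\mathcal E(u)-|p(K)|^2.\tag{10}$$

Substitute $x=q+w_1+A^Tp^+$ and $u=w_2+B^Tp^+$ in (1). Using (9) and (7) with $y=p^+$, we find
$$q^+=A(u)(q+w_1)+Bw_2+F(w_2)A^Tp^+ .$$
Applying $P^\perp$, we can write this as
$$q(k+1)=(\bar A+H_k)\,q(k)+(\bar B+H_k')\,w(k),\tag{11}$$
where $\bar A=P^\perp AP^\perp$ and $\bar B=P^\perp[AP\ \ B]$. The matrices $H_k$ and $H_k'$ are linear in $(u(k),p(k+1))$. Suppose the input has amplitude at most $\delta$. By (8) and the stability of $A$, the norms of $H_k$ and $H_k'$ are at most $c\delta$, where $c$ depends only on the system.

By (4), $\bar A\bar A^T+\bar B\bar B^T=P^\perp-Q$. Moreover $\bar A^kQ=A^kQ$, because $\mathcal N^\perp$ is invariant under $A$ and contains $\operatorname{Im}Q$. The matrix $\bar T=[\bar A^n\ \ \bar A^{n-1}\bar B\ \cdots\ \bar B]$ therefore satisfies
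$$\bar T\bar T^T=P^\perp-Q_n .$$
Since $Q_n$ is positive definite on $\mathcal N^\perp$, we have $\|\bar T\|<1$.

By continuity, there is $\delta>0$ such that the corresponding $n$-step matrix of (11) has norm at most one whenever all its perturbations have norm at most $c\delta$. For inputs of this amplitude,
$$|q(k+n)|^2\le|q(k)|^2+\sum_{i=k}^{k+n-1}|w(i)|^2 .$$
We may assume that $n$ divides $K$. Summing over the windows and using (10) gives $|q(K)|^2+|p(K)|^2\le\mathcal E(u)$, which is (5).

*Part (ii).* If $F=0$, every input is admissible, so $\delta^\star=\infty$. Let $F\ne0$. If $F_jA^kB=0$ for all $j$ and $k$, then $\lim_KG_K$ solves (3) and is annihilated by every $F_j$. This contradicts $W>0$. Hence $F_jA^kBe_l\ne0$ for some $j,k,l$. Take $u(0)=te_l$, $u(k+1)=te_j$, and zero in between. The energy is $2t^2$, while $x(k+2)=t^2F_jA^kBe_l+O(t)$. Thus (5) fails for large $t$. ∎

Condition (7) says that a quadratic map vanishes on a subspace. It can be checked on a basis of $\mathcal N$ and the pairwise sums of its elements.

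**Example 2** *(Failure at every amplitude).* Let $m=1$ and
$$A=\operatorname{diag}(a_1,a_2),\qquad B=[1\ \ 1]^T,\qquad F_1=\operatorname{diag}(0,f),$$
with $0<|a_1|<1$, $a_1\ne a_2$, $f\ne0$ and $a_2^2+f^2<1$. The standing assumptions hold and $(A,B)$ is controllable. Here $\mathcal N$ is spanned by $e_1$, and
$$F(B^Te_1)WA^Te_1=\frac{a_1f}{1-a_1a_2}\,e_2\ne0 .$$
By Theorem 2, there are inputs of arbitrarily small amplitude that violate (5). •

## V. Minimum Input Energy for Arbitrary Inputs

Theorem 2(ii) shows that (5) cannot hold for all inputs unless the system is linear. The next example shows that other ellipsoids do not give a tight bound either.

**Example 3** *(Convex bounds can be arbitrarily loose).* Consider
$$x_1(k+1)=u(k),\qquad x_2(k+1)=u(k)x_1(k).$$
Here $W=I$, and $J(x)=x_1^2+x_2^2/x_1^2$ for $x_1\ne0$. Since $J(\pm1,1)=2$, any lower bound on $J$ with convex sublevel sets is at most $2$ at $(\epsilon,1)$, for $0<\epsilon<1$. The true value is $\epsilon^2+\epsilon^{-2}$. •

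We therefore pass to the Carleman lift of the system. This whole section uses normalized coordinates. Inequality (5) says that a state reached with energy at most $E$ satisfies $xx^T\le EW$, and we seek an inequality of the same form for the lift.

Let $v_d(x)=(x^\beta)_{|\beta|\le d}$ be the vector of monomials of degree at most $d$. Since (1) is affine in $x$, there are constant matrices $M_\alpha$ such that
$$v_d\big(A(u)x+Bu\big)=M(u)\,v_d(x),\qquad M(u)=\sum_{|\alpha|\le d}u^\alpha M_\alpha .$$
Let $\mu_\gamma$ denote the moments of the standard Gaussian law on $\mathbb R^m$. Thus $\mu_\gamma=\prod_j(\gamma_j-1)!!$ if all $\gamma_j$ are even, and $\mu_\gamma=0$ otherwise.

**Definition 1** *(Gramian of order $d$).* Given $d\ge1$ and $E>0$, let $L$ be the smallest positive integer such that
$$2nd^4e^E\,\|\mathcal L^L(I)\|\le1,\tag{12}$$
which exists by (2). Set
$$N=mL,\qquad R=\sqrt{Ee^E},\qquad C=2\binom{N+1+dL}{N+1}.$$
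Define matrix polynomials in a variable $t$ by $X(0)=\operatorname{diag}\big((2R^2)^{|\beta|}\big)_{|\beta|\le d}$ and
$$X(k+1)=\sum_{\alpha,\alpha'}\mu_{\alpha+\alpha'}\,t^{|\alpha+\alpha'|/2}\,M_\alpha X(k)M_{\alpha'}^T .\tag{13}$$
Writing $X(L)=\sum_{i=0}^{dL}t^iX_i$, the Gramian of order $d$ is
$$W^{[d]}(E)=C\sum_{i=0}^{dL}\frac{E^i\,X_i}{(N+1)(N+3)\cdots(N+2i-1)},$$
where the denominator is $1$ for $i=0$.

For $d=1$ and $t=1$, the block of (13) indexed by $x_1,\dots,x_n$ is the iteration $X\mapsto\mathcal L(X)+BB^T$. Its fixed point is the Gramian of Section III.

**Theorem 3** *(Higher-order Gramians characterize reachability).* Let $d\ge1$ and $E>0$.

(i) Every state $x$ reached with energy at most $E$, over any horizon and with any amplitude, satisfies
$$v_d(x)v_d(x)^T\le W^{[d]}(E).\tag{14}$$

(ii) Conversely, suppose that $x$ satisfies (14) and $d\ge4\ln(11C)$. Then some input of length $L$ and energy at most $E$ reaches a state $y$ with
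$$|y-x|\le\frac{8R\ln(11C)}{d}.\tag{15}$$

For a fixed system and a fixed $\bar E$, the condition on $d$ holds for all large $d$, and the right side of (15) is $O(\ln^2d/d)$. Both statements are uniform in $E\in(0,\bar E]$.

*Proof.* We first represent $W^{[d]}(E)$ as a moment matrix, and then prove the two directions.

*Step 1: representation.* Let $\varphi(z,u)$ be the state obtained from the initial state $z\in\mathbb C^n$ under the input $u\in\mathbb R^N$ of length $L$. Let $\xi$ consist of the first $N$ coordinates of a uniform point on the sphere of radius $\sqrt E$ in $\mathbb R^{N+1}$. Independently, let $\zeta\in\mathbb C^n$ have independent coordinates, each uniform on the circle of radius $\sqrt2R$. Put $Y=\varphi(\zeta,\xi)$.

Distinct monomials in $\zeta$ are orthogonal, so $\mathbb E[v_d(\zeta)v_d(\zeta)^*]=X(0)$. Consequently $\mathbb E[v_d(Y)v_d(Y)^*]=\mathbb E\,Z(\xi)$, where
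$$Z(u)=M(u(L-1))\cdots M(u(0))\,X(0)\,M(u(0))^T\cdots M(u(L-1))^T .$$
Let $Z_j$ be the homogeneous part of $Z$ of degree $j$, and let $g$ be a standard Gaussian vector in $\mathbb R^N$. By independence of the blocks of $g$, recursion (13) gives $X(L)=\mathbb E\,Z(\sqrt t\,g)$. Hence $X_i=\mathbb E\,Z_{2i}(g)$.

A standard Gaussian vector in $\mathbb R^{N+1}$ has a uniform direction that is independent of its norm. The moment of order $2i$ of that norm is $(N+1)(N+3)\cdots(N+2i-1)$. Therefore
$$\mathbb E\,Z_{2i}(\xi)=\frac{E^iX_i}{(N+1)(N+3)\cdots(N+2i-1)},$$
while the odd parts have mean zero. Thus $W^{[d]}(E)=C\,\mathbb E[v_d(Y)v_d(Y)^*]$. It follows that (14) is equivalent to
$$h(x)^2\le C\,\mathbb E|h(Y)|^2\quad\text{for all real polynomials }h\text{ of degree at most }d.\tag{16}$$

*Step 2: proof of (i).* We use two classical evaluation bounds.

The first is the invariance argument used in [15]. Consider the restrictions to the sphere of the real polynomials of degree at most $dL$ in $N+1$ variables. They form a rotation-invariant space of dimension at most $C/2$. The sum of the squares of an orthonormal basis does not depend on the basis. It is therefore rotation invariant, hence constant and equal to the dimension. Every $u\in\mathbb R^N$ with $|u|^2\le E$ is the projection of a point of the sphere. By Cauchy–Schwarz, every real polynomial $f$ on $\mathbb R^N$ of degree at most $dL$ satisfies
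$$f(u)^2\le\tfrac C2\,\mathbb Ef(\xi)^2\qquad\text{for }|u|^2\le E.\tag{17}$$

For the second, let $f(z)=\sum_\beta f_\beta z^\beta$ be a real polynomial, and let $z\in\mathbb R^n$ with $|z|\le R$. By Cauchy–Schwarz,
$$f(z)^2\le\Big(\sum_\beta f_\beta^2(2R^2)^{|\beta|}\Big)\prod_{i=1}^n\Big(1-\frac{z_i^2}{2R^2}\Big)^{-1}\le2\,\mathbb E|f(\zeta)|^2.\tag{18}$$
The last step uses $\prod_i(1-a_i)\ge1-\sum_ia_i$ for $a_i\in[0,1]$.

Now let $x=x(K)$ be reached with energy at most $E$, where we may assume $K\ge L$. Then $x=\varphi(z,u)$, with $z=x(K-L)$ and $u$ the last $L$ input values. We have $|u|^2\le E$, and $|z|\le R$ by Lemma 1(iii). If $\deg h\le d$, then $h(\varphi(z,u))$ has degree at most $dL$ in $u$. Applying (17) in $u$, and then (18) in $z$ for each value of $\xi$, yields (16).

*Step 3: proof of (ii).* Let $\mathcal R=\{\varphi(0,u):|u|^2\le E\}$. This set is compact, and by Lemma 1(iii) it lies in the ball of radius $R$ about the origin. Let $\Delta$ be the distance from $x$ to $\mathcal R$, and put $D=\Delta+2R$ and $\epsilon=\Delta/D$.

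The point $Y_0=\varphi(0,\xi)$ lies in $\mathcal R$, so $\Delta\le|Y_0-x|\le D$. Moreover, $Y-Y_0=\Phi_0\zeta$, where $\Phi_0$ is the transition matrix of the input $\xi$. Since $|\zeta|=\sqrt{2n}\,R$, Lemma 1(ii) and (12) give
$$|Y-Y_0|\le\big(2ne^E\|\mathcal L^L(I)\|\big)^{1/2}R\le\frac R{d^2}\le\frac D{2d^2}.\tag{19}$$

We test (16) on a needle polynomial, as in [16], [13]. Let $\tau_r$ be the Chebyshev polynomial of degree $r=\lfloor d/2\rfloor$, and set
$$\psi(z)=1+\frac{\Delta^2-(z-x)^T(z-x)}{D^2},\qquad h=\tau_r\circ\psi .$$
Then $\deg h\le d$ and $\psi(Y_0)\in[0,1]$. By (19),
$$|\psi(Y)-\psi(Y_0)|\le\frac1{d^2}+\frac1{4d^4}\le\frac2{d^2}.$$

Markov's inequality states that $\max|f'|\le r^2\max|f|$ on $[-1,1]$ for polynomials $f$ of degree at most $r$. Iterating it gives $|\tau_r^{(k)}|\le r^{2k}$ on that interval. The Taylor expansion of $\tau_r$ at $\psi(Y_0)$ then shows that
$$|h(Y)|\le\exp(2r^2/d^2)\le e^{1/2}.$$

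For $a\ge1$, we have $\tau_r(a)\ge\frac12(a+\sqrt{a^2-1})^r$. Hence
$$h(x)=\tau_r(1+\epsilon^2)\ge\tfrac12(1+\sqrt2\,\epsilon)^r .$$
Substituting both estimates in (16) gives $(1+\sqrt2\,\epsilon)^{2r}\le4eC\le11C$.

By concavity, $\ln(1+\sqrt2\,\epsilon)\ge0.88\,\epsilon$ on $[0,1]$. Also $2r\ge2d/3$, because $d\ge2$. It follows that
$$\epsilon\le\frac{2\ln(11C)}d\le\frac12 .$$
Therefore $\Delta=2R\epsilon/(1-\epsilon)\le4R\epsilon$, which is (15).

*Step 4: rate.* By (2), $\|\mathcal L^L(I)\|$ decays geometrically in $L$. Hence $L=O(\ln d)$, uniformly in $E\le\bar E$. The inequality $\binom ab\le(ea/b)^b$ gives
$$\ln C\le\ln2+(mL+1)\ln\big(e(d+1)\big)=O(\ln^2d),$$
which proves the last assertion. ∎

Theorem 3 provides the energy bounds
$$J_d(x)=\inf\big\{E>0:\ v_d(x)v_d(x)^T\le W^{[d]}(E)\big\},$$
with $\inf\emptyset=\infty$.

**Corollary 1** *(Convergence to the minimum energy).* For every $x\in\mathbb R^n$ and every $d\ge1$,
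$$J_d(x)\le J_*(x)\le J(x),\qquad\text{and}\qquad\lim_{d\to\infty}J_d(x)=J_*(x).$$
If $J_*$ is finite and Lipschitz near $x$, then $J_*(x)-J_d(x)=O(\ln^2d/d)$. If $(A,B)$ is controllable, then $J_*=J$.

*Proof.* If $E>J_*(x)$, then $x$ is a limit of states reached with energy at most $E$. Condition (14) is closed in $x$, so $x$ satisfies it. This proves $J_d\le J_*$.

Conversely, suppose that $J_d(x)<\bar E$ for infinitely many $d$. By Theorem 3(ii), $x$ is a limit of states reached with energy at most $\bar E$. Hence $J_*(x)\le\bar E$, which proves convergence.

In the Lipschitz case, choose $E\le J_d(x)+1/d$ for which (14) holds, and note that $E\le J_*(x)+1$. For large $d$, the state $y$ in (15) satisfies $J_*(y)\le E$. Therefore $J_*(x)\le J_d(x)+O(\ln^2d/d)$.

Finally, let $(A,B)$ be controllable and $J_*(x)<\infty$. Choose inputs whose final states tend to $x$ and whose energies tend to $J_*(x)$. Shift them to end at time $0$, and extend them by zero to all negative times. Inputs and states are uniformly bounded by Lemma 1(iii). A diagonal subsequence thus converges at every time to a bounded solution of (1) on $k\le0$, with
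$$x(0)=x,\qquad\sum_{k<0}|u(k)|^2\le J_*(x).$$
The term $F(u(k))x(k)+Bu(k)$ tends to zero as $k\to-\infty$. Since $A$ is Schur stable and $x(k)$ is bounded, $x(k)\to0$ as well.

The map from inputs of length $n$ to final states has derivative $[A^{n-1}B\ \cdots\ B]$ at the zero input, and this matrix is surjective. By the implicit function theorem, $x(k)$ is reachable with energy tending to zero as $k\to-\infty$. Appending $u(k),\dots,u(-1)$ shows that $J(x)\le J_*(x)$. ∎

In Example 3, $J$ is continuous at $(\epsilon,1)$. Hence $J_d(\epsilon,1)\to\epsilon^2+\epsilon^{-2}$, whereas every convex bound stays at or below $2$.

**Remark 1** *(Scope of the hierarchy).* The results of this section extend to any system with $A$ Schur stable. Dividing $F$ and $B$ by a large $\gamma$ enforces (2) and multiplies all energies by $\gamma^2$, as in [8]. If $W$ is singular, one restricts the system to $\operatorname{Im}W$, which is invariant by [1, Proposition 1].

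The matrix $W^{[d]}(E)$ has $\binom{n+d}{d}$ rows, so high orders are impractical for large networks. At low orders, $J_d$ need not improve on (5) when the latter applies. We do not claim that the rate in (15) is optimal. •

## VI. Conclusions

Under the standing assumptions of [1], we have determined which bilinear networks satisfy the Gramian energy bound for all sufficiently small inputs, and proved the bound under a condition that contains the earlier one. For unrestricted inputs, we have constructed higher-order Gramians whose bounds converge to the lower semicontinuous envelope of the minimum energy. The limit is the minimum energy itself when the linear part is controllable. Open problems include computing the exact threshold $\delta^\star$, exploiting sparsity to reduce the size of the higher-order Gramians, and using them for actuator selection.
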